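# Common Values and the Limits of Prior-Free Allocation Under Limited Liability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chassang and Kapon (2022) show that, with private values, allocation can be made almost efficient without a prior even though agents pay only out of privately observed output. They leave general common values open. We determine, up to constant factors, the share of efficient output that can then be guaranteed when a single resource is allocated repeatedly. Suppose that signals are finite and exogenous, and that each agent's expected output is a fixed function of his own signal and those of his neighbors in a known undirected network of maximum degree $d$. Suppose also that agents cannot hand over more than they produce, and that the expected deficit may reach $b$ times output. In $\epsilon$-Nash equilibrium over long horizons, the best worst-case share is of order $\min\{1,\sqrt{(1+b)/(1+d)}\}$. The impossibility half covers all mechanisms and all equilibria, even if the prior is known. With $n$ agents, unrestricted interdependence and no deficit, a proportional lottery attains the optimal order $1/\sqrt n$.

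KEYWORDS: dynamic allocation, limited liability, common values, prior-free mechanisms, subsidies, lower bounds.

## 1 Introduction

A principal repeatedly lends a productive resource to one of several users, who can pay only out of what they produce. Users may know things about one another. A farmer may be able to judge his neighbor's crop plan, and a firm may understand the demand for a rival's project. Efficiency requires such information to be disclosed, although disclosure can cost the informant the resource.

Chassang and Kapon (2022, henceforth CK) show that under private values, limited liability costs nothing in the long run, even if output is hidden and the principal has no prior. In their closing discussion they observe that the approach extends to common values when agents' aggregate externalities are negative. They leave the general case open, and suggest that negative transfers can help. This paper asks how much efficiency survives, and how much can be bought back with subsidies.

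We let each agent's expected output be a fixed function of finite, exogenous signals: his own, and those of at most $d$ neighbors in a known undirected network. Agents can hide output but cannot hand over more than they have. The principal may run an expected deficit of $b$ times expected output. Our main result is that, for a single resource and long horizons, the largest share $\rho$ of efficient output that can be guaranteed in $\epsilon$-Nash equilibrium satisfies

$$
\frac18\min\left\{1,\sqrt{\frac{1+b}{1+d}}\right\}\;\le\;\rho\;\le\;90\sqrt{\frac{1+b}{1+d}}. \tag{1}
$$

Private values correspond to $d=0$. With $n$ agents, unrestricted interdependence and no deficit, the share vanishes at rate $1/\sqrt n$. Keeping it bounded away from zero takes subsidies of order $n$ times output. This is the order of the cost of making every agent a full residual claimant.

The upper bound in (1) comes from an explicit environment. It holds at every horizon, for all mechanisms and equilibria, and even if the principal knows the environment. In that environment the projects that can be identified as good usually belong to poorly informed agents. Well informed agents can imitate them and divert output, and the rents needed to prevent this exceed what the projects produce.

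The lower bound in (1) comes from a prior-free mechanism. The pivot mechanism charges a user the *largest* of his rivals' values, which he can reduce by withholding information. We instead use a charge that is linear in his neighbors' outputs, so that withholding information does not reduce its expectation. In the simplest case, the resource is assigned with probability approximately proportional to expected output. This guarantees a share $2/(1+\sqrt n)$ using only nonnegative transfers.

The paper connects two literatures on interdependent values. The first concerns exact efficiency. Jehiel and Moldovanu (2001) show that it is generally impossible with multidimensional independent signals. Mezzetti (2004) restores it by paying agents according to the realized payoffs that others report, an idea we borrow. Liu (2018) and Bergemann et al. (2024) use other forms of ex post information. Our results measure how much such transfers can achieve when they are constrained by limited liability and a budget.

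The second literature concerns approximation in one-shot auctions whose payments depend only on bids. Eden et al. (2018) show that without single crossing, ex post truthful auctions cannot guarantee more than $1/n$ of efficient welfare. In their example each bidder can make his rivals look worthless, and our construction builds on that idea. Eden, Goldner and Zheng (2022) obtain the tight order $1/(k+1)$ when each value depends on at most $k$ other signals. Better guarantees hold under submodularity or approximate single crossing (Eden et al., 2019; Feldman, 2026). The impossibility results of this literature do not apply here, since our principal can check reports against outcomes and punish later. Indeed, (1) beats $1/n$ by a factor of order $\sqrt n$. The difficulty is to find deviations that survive all such checks.

Section 2 sets up the model. Section 3 gives two small examples and the basic incentive constraint. Section 4 proves the upper bound in (1), and Section 5 the lower bound. Section 6 discusses limitations. The Appendix contains one deferred proof.

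## 2 Framework

**Decisions, transfers, and payoffs.** There is a set $I$ of $n$ agents. In each period $t\in\{1,\dots,N\}$ the principal assigns the resource to an agent $a_t\in I$, or leaves it idle. Agent $i$ produces $y_{i,t}\in[0,1]$ if he gets the resource, and nothing otherwise. He observes his output privately. Whether he also observes his counterfactual output at the end of the period is immaterial.

After production, an agent chooses how much of his output to hand over, and the principal may make bounded payments to agents. Net transfers to the principal therefore satisfy $\tau_{i,t}\le y_{i,t}\mathbf 1_{a_t=i}$ at every history. Payoffs and total output are

$$
\gamma_i=\frac1N\mathbb E\sum_{t=1}^N\left(y_{i,t}\mathbf 1_{a_t=i}-\tau_{i,t}\right),\qquad W=\frac1N\mathbb E\sum_{t=1}^N\sum_{i\in I}y_{i,t}\mathbf 1_{a_t=i}.
$$

**Information.** At the start of period $t$, agent $i$ sees a signal $s_{i,t}$ in a finite set $S_i$. Let $S=\prod_iS_i$. The filtration $(\mathcal F_t)$ records signals up to $t$, outputs up to $t-1$, and any other exogenous information that some agent holds at the start of period $t$.

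Agents are the nodes of an undirected graph. Agent $i$ has a set $J_i$ of at most $d<n$ neighbors. The agents in $O_i=I\setminus(J_i\cup\{i\})$ are his *outsiders*.

**Assumption 1 (interdependent values)** *Signals and outputs follow an exogenous process, independent of all randomization in the game. There are functions $v_i$ such that*

$$
v_{i,t}\equiv\mathbb E[y_{i,t}\mid\mathcal F_t]=v_i\big(s_{i,t},(s_{j,t})_{j\in J_i}\big).
$$

We call such a process an *environment*. Signals need not be independent or ergodic. Efficient output is

$$
W^*=\frac1N\mathbb E\sum_{t=1}^N\max_iv_{i,t}.
$$

**Mechanisms.** A mechanism may use any communication, before and after production. It maps messages and amounts handed over into possibly random assignments and payments. It may depend on the graph, the signal sets and $N$.

**Solution concept.** Fix a subsidy rate $b\ge0$, and write

$$
m=1+b,\qquad D=1+d.
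$$

A strategy profile is *$\epsilon$-admissible* if it is an $\epsilon$-Nash equilibrium and its expected average deficit is at most $bW+\epsilon$. The budget condition can be written as

$$
\sum_{i\in I}\gamma_i\le mW+\epsilon. \tag{2}
$$

Even for $b=0$, this is weaker than CK's requirement that all transfers be nonnegative.

**Definition 1 (guarantees)** *A share $r\in[0,1]$ is attainable if the following holds for every graph of maximum degree at most $d$, all finite signal sets, every $\epsilon>0$ and all sufficiently large $N$. There is a mechanism that, in every environment, has an $\epsilon$-admissible profile with $W\ge rW^*-\epsilon$. The supremum of attainable shares is $\rho(n,d,b)$.*

## 3 Benchmark Results

**Why a single resource?** CK allow an arbitrary set $A$ of public decisions. With common values and nonnegative transfers, nothing useful can be guaranteed at that level of generality.

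Let $A$ be finite, let $g_t$ be i.i.d. and uniform on $A$, and fix $\delta\in(0,1)$. Agent 1 has no signal and produces $\mathbf 1_{a_t=g_t}$. Agent 2 observes $g_t$ and produces $\delta\mathbf 1_{a_t\ne g_t}$. By ignoring his signal and handing over nothing, agent 2 secures $\delta(1-1/|A|)$. Hence, in any $\epsilon$-Nash equilibrium, the expected frequency of $a_t=g_t$ is at most $1/|A|+\epsilon/\delta$. It follows that

$$
W\le 1/|A|+\delta+\epsilon/\delta,\qquad\text{while}\qquad W^*=1.
$$

Choosing a decision at random already guarantees the share $1/|A|$. A single resource is more promising, because the principal can withhold it.

**Withholding information.** Our remaining examples have a common form. A set $\theta\subset I$ of *isolated* agents is drawn once from a distribution $\pi$. The other agents are *connected*. States $\omega_t$ are i.i.d. and independent of $\theta$. An agent's signal and output depend only on his own status and on $\omega_t$, and his signal reveals his status. In addition:

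- a connected agent can compute the signal he would have received if isolated;
- an isolated agent produces $\lambda$ times what he would have produced if connected, where $\lambda\in(0,1)$.

Given a mechanism and a strategy profile, let $u_i(\theta)$ and $w_i(\theta)$ be agent $i$'s expected average payoff and output when the isolated set is $\theta$. These are defined even if $\pi(\theta)=0$. Limited liability implies $u_i(\theta)\ge0$.

**Lemma 1** *In any $\epsilon$-Nash equilibrium of any mechanism, for every $i$,*

$$
\sum_{\theta\not\ni i}\pi(\theta)u_i(\theta)\ge\frac{1-\lambda}{\lambda}\sum_{\theta\not\ni i}\pi(\theta)\,w_i(\theta\cup\{i\})-\epsilon .
$$

**Proof:** Consider the following deviation. When isolated, agent $i$ plays as before. When connected, he follows the strategy of his isolated self, feeding it the coarser signals and $\lambda$ times his outputs. He can afford every payment that this strategy makes.

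If the true isolated set is $\theta\not\ni i$, play then has exactly the distribution it has under $\theta\cup\{i\}$. His payoff is

$$
u_i(\theta\cup\{i\})+\frac{1-\lambda}{\lambda}w_i(\theta\cup\{i\}).
$$

The first term is nonnegative, and the deviation gains at most $\epsilon$. ∎

**Three agents.** Lemma 1 already rules out approximate efficiency with three agents and nonnegative transfers. In each period a fair coin selects one of agents 2 and 3, who would produce 1 while the other would produce 0. Agents 2 and 3 have no signals. Agent 1 is connected with probability $1/2$, in which case he sees the coin and would produce $5/6$. If isolated, he does not see it and would produce $2/3$.

Let $x$ and $x'$ be the expected frequencies with which he gets the resource when connected and when isolated. Efficiency calls for $x=0$ and $x'=1$. But Lemma 1 gives $\frac56x\ge\frac16x'-2\epsilon$, so that

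$$
W^*-W\ge\frac{x+1-x'}{12}\ge\frac1{60}-\frac\epsilon5 .
$$

The next section amplifies this loss until almost all output disappears.

## 4 A Limit on All Mechanisms

### 4.1 An explicit environment

The upper bound in (1) is trivial unless $D>8100\,m$, which we now assume. Set

$$
M=\left\lfloor\frac D{9m}\right\rfloor,\qquad p=\frac1{\sqrt M}.
$$

Then $M\ge900$ and $M\ge D/(10m)$. Fix a clique $I_0$ of $D$ agents. Any other agents have no links, no information and no output.

**Statuses.** The isolated set is a subset of $I_0$, drawn with probability

$$
\pi(\theta)\propto(2m)^{-|\theta|}\,\mathbf 1_{|\theta|\le M}.
$$

**Outputs.** In each period, every $i\in I_0$ has a project of quality $z_i\in\{0,1\}$. Qualities are independent and equal 1 with probability $p$. Agent $i$ would produce $z_i$ if connected and $z_i/2$ if isolated, so $\lambda=1/2$.

**Signals.** In each period, every subset of $I_0$ independently becomes a *committee* with probability $1-\exp(-p\,2^{M-D})$. For every committee $G$ and every $i\in G$, a fresh fair bit $k^{G,i}_j$ is drawn for each $j\in G\setminus\{i\}$. All members of $I_0$ see the list of committees, and the sums

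$$
z_i+\sum_{j\in G\setminus\{i\}}k^{G,i}_j \pmod 2. \tag{3}
$$

Agent $j$ sees his own bits $k_j^{G,i}$ if and only if he is connected. Thus a committee member's project can be evaluated when all the *other* members contribute their information.

The sums (3) are a standard secret-sharing device (Ito, Saito and Nishizeki, 1989). The random committees are modeled on the random monotone functions of Talagrand (1996). Their purpose is to make fully connected committees rare, while committees with exactly one isolated member are plentiful.

The environment has finite signal sets that do not depend on $N$. It satisfies Assumption 1 and the conditions of Lemma 1.

### 4.2 Attainable output

**Proposition 1** *Let $D>8100\,m$. In the environment above, $W^*\ge0.225$. For every horizon, every mechanism and every $\epsilon\ge0$, all $\epsilon$-admissible profiles satisfy*

$$
W\le90\sqrt{m/D}\;W^*+(D+1)\epsilon .
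$$

**Proof:** *Step 1: the number of isolated agents.* Let $P_k=\operatorname{prob}(|\theta|=k)$. For $1\le k\le M$,

$$
\frac{P_{k-1}}{P_k}=\frac{2mk}{D-k+1}\le\frac{2D/9}{8D/9}=\frac14 .
$$

Hence

$$
P_M\ge\frac34\qquad\text{and}\qquad\mathbb E\,2^{M-|\theta|}\le\sum_{k\ge0}4^{-k}2^k=2. \tag{4}
$$

*Step 2: what pooled signals reveal.* Say that $i$ is *evaluated* in a period if some committee $G\ni i$ has no isolated member other than, possibly, $i$. Pooled signals then reveal $z_i$.

If $i$ is not evaluated, each sum (3) involving $z_i$ contains a fair bit that nobody sees and that appears nowhere else. Conditional on $\mathcal F_t$, the quality $z_i$ then still has mean $p$.

*Step 3: efficient output is large.* Fix $\theta$ with $|\theta|=M$. For each $i\in\theta$ there are $2^{D-M}$ sets $G\subset I_0$ with $G\cap\theta=\{i\}$. At least one of them is a committee with probability $1-e^{-p}\ge0.98p$, where we use $p\le1/30$.

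These families of sets are disjoint for different $i$, and qualities are independent of committees. So some isolated agent is evaluated and has quality 1 with probability at least

$$
1-(1-0.98p^2)^M\ge1-e^{-0.98}>0.6 .
$$

His expected output is then $1/2$. By (4), $W^*\ge\frac34\cdot0.6\cdot\frac12=0.225$.

*Step 4: connected agents produce little.* Write $W=W_{\rm con}+W_{\rm iso}$ according to the status of the user. A connected agent is evaluated only if some committee is disjoint from $\theta$. Given $\theta$, a union bound shows that this event has probability at most

$$
2^{D-|\theta|}\cdot p\,2^{M-D}=p\,2^{M-|\theta|}.
$$

By (4), its unconditional probability is at most $2p$. Outside this event, Step 2 shows that a connected user has expected output at most $p$, however he is selected. Therefore

$$
W_{\rm con}\le3p. \tag{5}
$$

*Step 5: isolated agents are expensive to serve.* If $\pi(\theta')>0$ and $i\in\theta'$, then $\pi(\theta'\setminus\{i\})=2m\,\pi(\theta')$. Summing Lemma 1 over $i\in I_0$, and using the fact that all payoffs are nonnegative, we obtain

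$$
\sum_{i\in I}\gamma_i\ge\sum_{\theta'\subset I_0}\sum_{i\in\theta'}\pi(\theta'\setminus\{i\})\,w_i(\theta')-D\epsilon\ge2mW_{\rm iso}-D\epsilon .
$$

Together with (2) and $m\ge1$, this gives $2W_{\rm iso}\le W+(D+1)\epsilon$. Substituting $W_{\rm iso}=W-W_{\rm con}$ and using (5),

$$
W\le2W_{\rm con}+(D+1)\epsilon\le6p+(D+1)\epsilon .
$$

Finally, $6p\le6\sqrt{10}\sqrt{m/D}\le90\cdot0.225\sqrt{m/D}$, so Step 3 completes the proof. ∎

Repetition is of no help here. Qualities are redrawn every period, so past outputs do not identify good projects. Statuses are persistent, so an agent who withholds information forever looks exactly like one who has none.

## 5 A Limited Liability Mechanism

We first describe a static tariff with the right incentive properties. We then implement it using reported outputs, debts, and the exclusion of agents who fall behind.

### 5.1 Target properties

A *tariff* offers agent $i$ a quantity $x$ in an interval $[0,\bar x]\subset[0,1]$, at cost

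$$
c_i(x,v)=\alpha_i(x,v)+\beta(x)\sum_{j\in J_i}v_j,\qquad v\in[0,1]^n .
$$

The functions $\alpha_i$ and $\beta$ are continuous, nonnegative, and zero at $x=0$. The function $\alpha_i$ depends on $v$ only through the values of $i$'s outsiders, and is Lipschitz in $v$ uniformly in $x$. Thus the cost is affine in the values of the rivals about whom $i$ has information.

A tariff *supports* the share $r$ if there are measurable demands $x_i(v)$ and assignment probabilities $q_i(v)$ such that, for all $v$,

$$
\text{(optimal demand)}\qquad x_i(v)\in\arg\max_{x\in[0,\bar x]}\;xv_i-c_i(x,v), \tag{6}
$$

$$
\text{(feasibility)}\qquad0\le q_i\le mx_i,\qquad\sum_iq_i\le1,\qquad\sum_iq_iv_i\ge\sum_ix_iv_i, \tag{7}
$$

$$
\text{(output)}\qquad\sum_iq_iv_i\ge r\max_iv_i . \tag{8}
$$

When $b=0$ we also require $q=x$.

**Lemma 2 (proportional lottery)** *On the complete graph with $b=0$, every $r<2/(1+\sqrt n)$ is supported by a tariff.*

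**Proof:** Take $\bar x<1$, $\alpha_i=0$ and $\beta(x)=-\log(1-x)-x$. Since $\beta'(x)=x/(1-x)$, condition (6) holds with

$$
x_i=q_i=\min\left\{\bar x,\frac{v_i}{\sum_jv_j}\right\},
$$

where we set $x=q=0$ if $v=0$. Condition (7) is immediate.

Let $r_0=2/(1+\sqrt n)$, and for $v\neq0$ normalize $\max_iv_i=1$. Since $u^2-r_0u\ge-r_0^2/4$ for all $u$,

$$
\sum_iv_i^2-r_0\sum_iv_i\ge1-r_0-(n-1)\frac{r_0^2}4=0 .
$$

As $q_i\ge\bar xv_i/\sum_jv_j$, condition (8) holds with $r=\bar xr_0$. ∎

**Lemma 3** *For every graph of maximum degree at most $d$ and every $b\ge0$, some tariff supports $r=\frac18\min\{1,\sqrt{m/D}\}$.*

The Appendix gives the proof. The tariff uses outsiders' values to set a price that screens out all but at most $2D-1$ agents, and then adds a quadratic charge.

### 5.2 An explicit mechanism

Fix a tariff supporting $r$, and a testing rate $\eta\in(0,1)$. The use of debts, exclusion and randomized experiments follows CK. Every agent starts *active*, with debt $L_{i,0}=0$.

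**Forecasts.** In each period, agents report their signals. The forecast $f_{j,t}$ is the average output reported by $j$ in those earlier tests of $j$ at which he and his neighbors reported the same signals as today. It is 0 if there is no such test. Let $x_{i,t}=x_i(f_t)$ and $q_{i,t}=q_i(f_t)$.

**Assignment.** With probability $\eta$ the period is a *test*, and the resource goes to an agent drawn uniformly from $I$. Otherwise the period is *regular*. Agent $i$ is then drawn with probability $q_{i,t}$, and gets the resource if he is active. In the remaining cases the resource is idle.

**Output reports.** The user reports output by handing over an amount $\bar y_{i,t}\le y_{i,t}$. The principal settles with each agent so that the net transfer is the amount $\tau_{i,t}$ defined below. Let

$$
\hat y_{j,t}=\frac n\eta\,\bar y_{j,t}\,\mathbf 1\{j\text{ is tested at }t\}.
$$

Let $Y_{i,t}$ and $\bar Y_{i,t}$ be $i$'s true and reported output if he gets the resource in a regular period, and 0 otherwise.

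**Charges and debts.** An active agent is charged

$$
C_{i,t}=(1-\eta)\Big[m\,\alpha_i(x_{i,t},f_t)+m\,\beta(x_{i,t})\sum_{j\in J_i}\hat y_{j,t}-(mx_{i,t}-q_{i,t})\,\hat y_{i,t}\Big]. \tag{9}
$$

An inactive agent is charged nothing. Transfers and debts are

$$
\tau_{i,t}=\min\{\bar Y_{i,t},\,L_{i,t-1}+C_{i,t}\},\qquad L_{i,t}=L_{i,t-1}+C_{i,t}-\tau_{i,t}\ge0 .
$$

An agent becomes permanently inactive once his debt exceeds $N^{3/4}$.

The last term of (9) is an output subsidy. It raises the agent's stake in his own project from $q_{i,t}$ to $mx_{i,t}$. When $b=0$ it vanishes, and all transfers are nonnegative.

**Proposition 2** *There is a constant $B$, depending only on $n$, $|S|$, $b$, $\eta$ and the tariff, such that in every environment truthful reporting is $BN^{-1/4}$-admissible and yields*

$$
W\ge(1-\eta)\,rW^*-BN^{-1/4}.
$$

**Proof:** Constants in $O(\cdot)$ terms depend only on the parameters listed in the statement. Define

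$$
U_i(v)=\max_x\;\{xv_i-c_i(x,v)\}\in[0,1].
$$

Let $K$ be a common Lipschitz constant in $v$, for the norm $\|\cdot\|_1$, of $\alpha_i(x,v)$ and $xv_i-c_i(x,v)$. It is also one for $U_i$.

Let $\mathbb E_t$ denote expectation given $\mathcal F_t$, past play and current signal reports. By Assumption 1, $y_{j,t}$ has conditional mean $v_{j,t}$ given this information, and also given the current assignment draw.

*Step 1: forecasts are accurate.* Suppose that $j$ and his neighbors are truthful. We claim that, whatever the others do,

$$
\mathbb E\sum_{t=1}^N|f_{j,t}-v_{j,t}|\le\frac{3n|S|}{\eta}\sqrt N. \tag{10}
$$

Fix a profile of signals for $j$ and his neighbors. Let $Z_k$ be the sum of $y_{j,t}-v_{j,t}$ over the first $k$ tests of $j$ at that profile, or over all of them if there are fewer. This is a stopped martingale with at most $k$ nonzero increments, each at most 1 in absolute value. Hence $\mathbb EZ_k^2\le k$.

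At test number $k+1$, if it occurs, the forecast error is $|Z_k|/k$ for $k\ge1$, and at most 1 for $k=0$. The expected sum of errors over these tests is therefore at most $1+\sum_{k=1}^Nk^{-1/2}\le3\sqrt N$. There are at most $|S|$ profiles, and $j$ is tested with conditional probability $\eta/n$ in every period. This gives (10).

*Step 2: accounting.* Since $\sum_t\tau_{i,t}=\sum_tC_{i,t}-L_{i,N}$, under any strategies we have

$$
N\gamma_i=\frac\eta n\,\mathbb E\sum_tv_{i,t}+\mathbb E\sum_t(Y_{i,t}-C_{i,t})+\mathbb EL_{i,N}. \tag{11}
$$

Charges are bounded and stop once an agent is inactive, so $0\le L_{i,N}\le N^{3/4}+O(1)$.

Suppose that all agents other than $i$ are truthful. Then $\mathbb E_t\hat y_{j,t}=v_{j,t}$ for $j\ne i$, while $\mathbb E_t\hat y_{i,t}\le v_{i,t}$. If $i$ is active, $\mathbb E_tY_{i,t}=(1-\eta)q_{i,t}v_{i,t}$. Since $mx_{i,t}\ge q_{i,t}$, it follows that

$$
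\mathbb E_t[Y_{i,t}-C_{i,t}]\le(1-\eta)m\Big[x_{i,t}v_{i,t}-\alpha_i(x_{i,t},f_t)-\beta(x_{i,t})\sum_{j\in J_i}v_{j,t}\Big], \tag{12}
$$

with equality if $i$ is truthful.

*Step 3: payoffs from deviating.* The bracket in (12) is at most

$$
U_i(v_t)+K\sum_{j\in O_i}|f_{j,t}-v_{j,t}| .
$$

This bound is nonnegative, so it also covers periods in which $i$ is inactive and $Y_{i,t}=C_{i,t}=0$.

Because the graph is undirected, $i$ is not a neighbor of any $j\in O_i$. Hence (10) applies to these agents whatever $i$ does. By (11), every strategy of $i$ yields at most $\Gamma_i+O(N^{-1/4})$, where

$$
\Gamma_i\equiv\frac1N\mathbb E\sum_t\Big[\frac\eta n\,v_{i,t}+(1-\eta)m\,U_i(v_t)\Big].
$$

The benchmark $\Gamma_i$ does not depend on strategies.

*Step 4: payoffs from truthtelling.* Suppose that everyone is truthful, and let $\Delta_t=\|f_t-v_t\|_1$. By (10), $\mathbb E\sum_t\Delta_t=O(\sqrt N)$. Using (6) at $f_t$, the bracket in (12) is at least

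$$
x_{i,t}v_{i,t}-c_i(x_{i,t},v_t)-K\Delta_t\;\ge\;U_i(f_t)-2K\Delta_t\;\ge\;U_i(v_t)-3K\Delta_t . \tag{13}
$$

In particular, $\mathbb E_t[C_{i,t}-Y_{i,t}]\le3mK\Delta_t$ in every period.

Debt follows $L_{i,t}=(L_{i,t-1}+C_{i,t}-Y_{i,t})^+$. It therefore equals the sum of the increments $C_{i,u}-Y_{i,u}$ since it was last zero. Let $X_t$ be the martingale obtained by centering and summing these bounded increments. Then

$$
\max_tL_{i,t}\le3mK\sum_t\Delta_t+2\max_t|X_t| .
$$

By Doob's inequality, the right side has expectation $O(\sqrt N)$. By Markov's inequality, $i$ ever becomes inactive with probability $O(N^{-1/4})$.

Combining this with (11), equality in (12), and (13), we obtain $\gamma_i\ge\Gamma_i-O(N^{-1/4})$. In view of Step 3, truthtelling is an $O(N^{-1/4})$-Nash equilibrium, and $\gamma_i=\Gamma_i+O(N^{-1/4})$.

*Step 5: output and budget.* Forecasts are accurate and exclusion is rare, so under truthtelling

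$$
W=\frac1N\mathbb E\sum_t\sum_i\Big[\frac\eta n\,v_{i,t}+(1-\eta)\,q_i(f_t)f_{i,t}\Big]+O(N^{-1/4}). \tag{14}
$$

Condition (8) and the inequality $\max_if_{i,t}\ge\max_iv_{i,t}-\Delta_t$ give the bound on output.

Finally, costs are nonnegative, so (6) and (7) imply

$$
\sum_iU_i(v_t)\le\sum_iU_i(f_t)+nK\Delta_t\le\sum_iq_i(f_t)f_{i,t}+nK\Delta_t .
$$

Comparing $\sum_i\Gamma_i$ with (14) yields $\sum_i\gamma_i\le mW+O(N^{-1/4})$, which is (2). ∎

The restriction $\bar y_{i,t}\le y_{i,t}$ enters the incentive argument only through the subsidy term of (9). For $b=0$, Proposition 2 therefore also holds if output reports are unrestricted messages, as in Section 5 of CK.

**Corollary 1** *For all $n>d\ge0$ and $b\ge0$, the share $\rho(n,d,b)$ satisfies (1). Moreover,*

$$
\frac2{1+\sqrt n}\le\rho(n,n-1,0)\le\frac{90}{\sqrt n}.
$$

**Proof:** For the lower bounds, apply Proposition 2 to the tariffs of Lemmas 2 and 3, with $\eta\le\epsilon/2$ and $N$ large. The upper bounds are trivial if $D\le8100\,m$. Otherwise, let $\epsilon\to0$ in Proposition 1, using $W^*\ge0.225$. ∎

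## 6 Discussion

**Summary.** The efficiency result of CK does not extend to general common values, even approximately. For a single resource, the best guarantee falls with the square root of the number of informational neighbors, and rises with the square root of the subsidy budget. Proposition 1 allows the principal to know the environment, while Proposition 2 uses neither the prior nor the functions $v_i$. In the worst case, such knowledge is worth at most a constant factor.

**The role of each friction.** Consider again the environment of Section 4. If output were observable, the principal could confiscate it, and indifferent agents would be willing to reveal their signals.

If instead agents had deep pockets, she could follow Mezzetti (2004) and pay each agent the output reported by the others. A fixed fee of $(n-1)W^*/n$ per agent and period would balance the budget in expectation, and leave each agent $W^*/n$ ex ante. The loss thus comes from combining common values with hidden output and limited liability.

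**Savings.** Proposition 1 and its proof are unchanged if agents can save at zero interest. Lemma 1 needs only two facts: payoffs are nonnegative, and a connected agent can afford whatever his isolated self pays.

**Limits of the mechanism.** Proposition 2 concerns the truthful $\epsilon$-equilibrium only. The horizon it requires grows with the number of signal profiles. Because the allocation is deliberately inefficient, the mechanism also relies on commitment and is not renegotiation-proof.

**Open questions.** We have not optimized the constants in (1), and the upper bound is informative only for large networks. We do not know whether the proportional lottery has the best leading constant. The environment of Section 4 also uses strongly complementary signals. It remains open whether a constant share can be guaranteed without subsidies when signals are independent conditional on project qualities.

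## Appendix

### A Proof of Lemma 3

Rank agents by their values $v_i$, breaking ties by index. Let $H$ be the sum of the $D$ highest values. For each agent $i$, define:

- $\phi_i$, the $D$-th highest value in $O_i$, or 0 if $|O_i|<D$;
- $Q_i$, the sum of the $D$ highest values in $O_i$, or of all of them if there are fewer;
- $R_i=Q_i+\sum_{j\in J_i}v_j$.

Each of the $D$ highest-ranked agents is either $i$, a neighbor of $i$, or among the $D$ highest-ranked outsiders of $i$. Also, $R_i$ consists of two sums of at most $D$ values each. Hence

$$
H\le v_i+R_i,\qquad R_i\le2H,\qquad\phi_i\le H/D. \tag{A.1}
$$

**The tariff.** Let $x_0=1/(4D)$, $\bar x=x_0+1/8$, and

$$
c_i(x,v)=\phi_ix+4R_i\big[(x-x_0)^+\big]^2 .
$$

This is a tariff, with $\beta(x)=4[(x-x_0)^+]^2$ and $\alpha_i(x,v)=\phi_ix+\beta(x)Q_i$.

Call $i$ *eligible* if fewer than $D$ of his outsiders outrank him. Eligible agents have $v_i\ge\phi_i$, and the others have $v_i\le\phi_i$. Condition (6) therefore holds if ineligible agents demand 0 and eligible agents demand $x_0+e_i$, where

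$$
e_i=\frac18\min\Big\{1,\frac{v_i-\phi_i}{R_i}\Big\}.
$$

The ratio is read as 0 if $v_i=\phi_i$, and as $+\infty$ if $v_i>\phi_i$ and $R_i=0$.

**Feasibility.** The $D$ highest-ranked agents are all eligible. An eligible agent is outranked by at most $(D-1)+d=2D-2$ others. So fewer than $2D$ agents are eligible, and their values sum to at most $2H$.

If $H=0$, every $e_i$ is zero. If $H>0$, then (A.1) and the inequality $\min\{1,u/w\}\le2u/(u+w)$ give $e_i\le v_i/(4H)$. In both cases,

$$
\sum_ix_i\le\tfrac12+\tfrac12=1 .
$$

Define $q$ by going down the ranking and giving each agent the smaller of $mx_i$ and the probability still unassigned. This maximizes $\sum_iq_iv_i$ subject to $0\le q_i\le mx_i$ and $\sum_iq_i\le1$. Since $x$ satisfies these constraints, (7) holds. When $b=0$, we have $q=x$.

**Output.** Suppose $H>0$, and label the highest-ranked agent 1. Another feasible assignment gives $x_0$ to each eligible agent, and an additional $\min\{1/2,me_1\}$ to agent 1. Therefore

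$$
\sum_iq_iv_i\ge\frac H{4D}+v_1\min\Big\{\frac12,\,me_1\Big\}.
$$

If $H\ge Dv_1/2$, the first term is at least $v_1/8$. Otherwise (A.1) gives $\phi_1<v_1/2$, and hence $e_1\ge v_1/(32H)$. By the inequality of arithmetic and geometric means,

$$
\sum_iq_iv_i\ge\min\Big\{\frac{v_1}2,\;\frac H{4D}+\frac{mv_1^2}{32H}\Big\}\ge v_1\min\Big\{\frac12,\sqrt{\frac m{32D}}\Big\}.
$$

In both cases, (8) holds with $r=\frac18\min\{1,\sqrt{m/D}\}$. ∎
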